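\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cPoP}{\mathrm{cPoP}}

\begin{document}
\title{Linear Private Information Retrieval from Reed--Solomon Coded Data with Colluding Nodes and Finitely Many Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed storage system keeps $m$ files on $n$ nodes using an $(n,k)$ linear MDS code. A user must hide which file it retrieves from every set of $b$ nodes. Let $k,b,m\ge2$ and $s=k+b-1<n$. For generalized Reed--Solomon (GRS) codes, the star product scheme downloads $n/(n-s)$ symbols per retrieved symbol, and the best schemes known for large $m$ save a fraction $(s/n)^m$ of this cost. For GRS codes and long files, we construct linear schemes whose saving approaches $\lambda^m/\sigma$, where
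\[
\sigma=\sqrt{\frac{(s-1)(n-s+1)}{n-1}},\qquad \lambda=\frac{s-1+\sigma}{n}>\frac sn .
\]
When $b=2$ or $k=2$, we prove that no linear scheme saves more than $\lambda^m$, so the base $\lambda$ is optimal for linear schemes. For GRS codes with $b=2$ and $n\ge mk$, we determine the optimal linear download cost exactly. For $k,b\ge3$, we bound the saving of linear schemes by an exponential whose base we do not match.
\end{abstract}

\section{Introduction}

Suppose that $m$ files are stored on the $n$ nodes of a distributed storage system (DSS), each with an $(n,k)$ maximum distance separable (MDS) code. Some $b$ of the nodes compare the requests they receive. Private information retrieval (PIR) \cite{chor} lets a user obtain a file while these nodes learn nothing about which one it is. Tajeddine, Gnilke and El Rouayheb \cite{TGE} call the download per unit of retrieved data the communication price of privacy (cPoP). They give linear schemes with cPoP $n/(n-k)$ for $b=1$, and $(b+\delta k)/\delta$ with $\delta=\lfloor (n-b)/k\rfloor$ for $b\le n-k$. They leave the optimal cPoP under collusion open.

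The optimum depends on $m$, and this dependence is our subject. The next example shows the device behind our schemes.

\begin{example}\label{ex:intro}
Let $(n,k,b,m)=(4,2,2,3)$. Each stripe of a file is a polynomial of degree at most one, and node $j$ stores its value at $a_j$. The user wants file $1$. It picks query vectors $d_1=d_2$ and $d_3=d_4$ for file $1$, a vector $v$ for file $3$, and two vectors $u(a),u'(a)$ for file $2$ whose entries are affine in $a$. Node $j$ receives the two queries
\[
u(a_j)+a_ju'(a_j)\qquad\text{and}\qquad u'(a_j)+v+d_j .
\]
The four responses to the first query determine a cubic. Its leading coefficient is also the coefficient of $a^2$ in the interference on the second query, so the user can remove that term. Nodes $1,2$ then determine one line and nodes $3,4$ another. The difference of the lines is the combination $d_1-d_3$ of the stripes of file $1$.

Eight symbols were downloaded for two, which is the cPoP of \cite{TGE} for these parameters. But now nodes $1$ and $2$ see repeated vectors on both files $1$ and $3$. This piece is not private by itself. It serves to disguise, at no loss, cheaper pieces in which all unwanted files have repeated vectors and the first query is unnecessary.
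\end{example}

\noindent{\em Replication or no collusion:} Put $s=k+b-1$. The optimal cPoP is
\begin{equation}\label{eq:conj}
\frac{n}{n-s}\Bigl(1-\bigl(s/n\bigr)^m\Bigr)
\end{equation}
for $k=1$, by Sun and Jafar \cite{SJ1,SJ2}, and for $b=1$, by Banawan and Ulukus \cite{BU}.

\noindent{\em Coded PIR with collusion:} For generalized Reed--Solomon (GRS) codes, Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} lowered the cPoP of \cite{TGE} to $n/(n-s)$ with their star product scheme. They conjectured that \eqref{eq:conj} is the optimum for all $k$ and $b$. Schemes with cost \eqref{eq:conj} are given in \cite{DE,HFLH}, and this cost is optimal among linear schemes of full support-rank \cite{HFLH,SZ}. A scheme for arbitrary MDS codes is given in \cite{ZG}.

Sun and Jafar \cite{SJ3} refuted the conjecture by showing that the optimal linear cPoP is $5/3$ for $(n,k,b,m)=(4,2,2,2)$. Sun, Tao, Xu and Zhang \cite{STXZ} achieved $(n^2+kn-2k)/(n^2-n)$ for GRS codes with $b=m=2$, and proved this optimal among linear schemes for $k=2$. They also adapted their method to more files and, with a small error probability, to $b\ge3$. To our knowledge, \eqref{eq:conj} has remained the best cost for fixed $n,k,b$ and large $m$.

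\noindent{\em Contributions:} We assume $k,b,m\ge2$ and $s<n$, and we allow files to be arbitrarily long. (i) For GRS codes, we replace the term $(s/n)^m$ in \eqref{eq:conj} by a constant times $\lambda^m$, with $\lambda>s/n$. Thus the conjectured formula has the wrong base. We also beat \eqref{eq:conj} for every individual $m$. (ii) We bound the corresponding term of every linear scheme by an exponential in $m$, whose base is $\lambda$ when $b=2$ or $k=2$. (iii) For GRS codes with $b=2$ and $n\ge mk$, we find the optimal linear cPoP in closed form.

Several ingredients are borrowed. Grouping queries by subsets of files, and proving lower bounds one file at a time, come from \cite{SJ1,SJ2}. Polynomial masks come from \cite{FGHK}. Sending one wanted vector to a group of nodes, and imitating it by an unwanted vector common to all nodes, is the idea of \cite{SJ3,STXZ}. The two-file converses there also count overlaps of query spaces. Our pairwise products of linear forms are those of Blom \cite{Blom}, and are related to the exterior products used in \cite{STXZ}. The new ingredients are the chains of Example~\ref{ex:intro}, the recursion that balances them over $m$ files, and the matching recursion in the converse.

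\section{Model}

\noindent{\em Distributed storage system:} Each of the files $X^1,\dots,X^m$ consists of $\alpha$ stripes of $k$ symbols. Every stripe is encoded by the same linear $(n,k)$ MDS code over $GF(q)$, whose generator matrix has columns $g_1,\dots,g_n$. Node $j$ stores the vector $\mathbf w_j$ of the $j$th coded symbols of all $m\alpha$ stripes.

We call the code GRS if, over some extension field and in some basis, $g_j$ is a nonzero multiple of $(1,a_j,\dots,a_j^{k-1})$ with $a_1,\dots,a_n$ distinct. Every linear MDS code with $k=2$ is GRS in this sense.

\noindent{\em PIR:} We use the linear schemes of \cite{TGE}, allowing the number of rows of a query to vary.

\begin{definition}
In a linear PIR scheme, a user who wants $X^f$ draws matrices $Q_1,\dots,Q_n$ over $GF(q)$ with $m\alpha$ columns, independently of the data. Node $j$ returns $Q_j\mathbf w_j$. The queries and responses must always determine $X^f$. For every set $T$ of $b$ nodes, the distribution of $(Q_j)_{j\in T}$ must not depend on $f$.
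\end{definition}

\begin{definition}
The cPoP of a scheme is the expected total number of rows of $Q_1,\dots,Q_n$, divided by $k\alpha$. For a given code, $\cPoP^*_m$ is its infimum over all $\alpha$ and all linear schemes. The optimal saving $\gamma_m$ is defined by
\[
\cPoP^*_m=\frac{n}{n-s}\,(1-\gamma_m).
\]
\end{definition}

A scheme over $GF(q^e)$ gives a scheme over $GF(q)$ with the same cPoP: group the stripes $e$ at a time, and expand each query row into $e$ rows. Constructions may therefore use an arbitrarily large extension field.

\section{Main Results}

Throughout, $k,b,m\ge2$ and $s=k+b-1<n$. Put
\[
\sigma=\sqrt{\frac{(s-1)(n-s+1)}{n-1}},\qquad
\lambda=\frac{s-1+\sigma}{n},\qquad \lambda_-=\frac{s-1-\sigma}{n}.
\]
Since $1<\sigma^2<\min(s-1,n-s+1)$, we have $0<\lambda_-<s/n<\lambda<1$. Substitution gives
\begin{equation}\label{eq:id}
\sigma^2-\lambda\sigma=(s-1)(1-\lambda),
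\end{equation}
and the same identity holds with $(-\sigma,\lambda_-)$ in place of $(\sigma,\lambda)$.

\begin{theorem}\label{th:scheme}
For every GRS code, $\gamma_m\ge\lambda^m/\sigma$ and $\gamma_m>(s/n)^m$.
\end{theorem}

\begin{theorem}\label{th:bound}
For every linear MDS code,
\[
\gamma_m\le\Bigl(\frac{kb}{kb+n-s}\Bigr)^m .
\]
If $b=2$ or $k=2$, then $\gamma_m\le\lambda^m$.
\end{theorem}

For GRS codes with $b=2$ or $k=2$, these theorems determine $\gamma_m$ up to the factor $\sigma$, which does not depend on $m$. The next result closes the gap for two colluding nodes when the code rate is at most $1/m$.

\begin{theorem}\label{th:exact}
Let
\[
\Gamma_m=\frac{(\sigma+1)\lambda^m+(\sigma-1)\lambda_-^m}{2\sigma}.
\]
(a) For every GRS code with $n\ge m(s-1)$, we have $\gamma_m\ge\Gamma_m$.

\noindent(b) For every linear MDS code and $b=2$, we have $\gamma_m\le\Gamma_m$.

\noindent In particular, for GRS codes with $b=2$ and $n\ge mk$,
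\[
\cPoP^*_m=\frac{n}{n-k-1}\,(1-\Gamma_m).
\]
\end{theorem}

Theorems~\ref{th:scheme} and \ref{th:exact}(a) are proved in Section~\ref{sec:scheme}. Theorems~\ref{th:bound} and \ref{th:exact}(b) are proved in Section~\ref{sec:bound}.

\section{PIR Scheme Construction and Proof for GRS Codes}\label{sec:scheme}

Put $\tau=b-1$ and $\kappa=(s-2)/(n-1)$. A \emph{profile} is a list of real numbers $(x_i,y_i)_{0\le i\le m}$. Roughly, $x_i$ counts queries that omit a given set of $i$ files, and $y_i$ counts queries on which two nodes agree in a given set of $i$ files. For $0\le i<m$, let
\[
Y_i=y_i+y_{i+1},\qquad P_i=y_{i+1}/\kappa,\qquad Z_i=x_i+Y_i-P_i .
\]
The profile is \emph{admissible} if $S=\sum_i\binom mi(x_i+y_i)$ is positive and
\begin{align}
&(n-s)x_{i+1}=sx_i+Y_i &&(0\le i<m),\label{eq:A1}\\
&Y_i\le P_i\le x_i+Y_i &&(0\le i<m),\label{eq:A2}\\
&x_i\ge0,\quad y_i\ge0 &&(1\le i\le m),\label{eq:A3}\\
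&\textstyle\sum_{i=0}^m\binom miy_i\ge0.\label{eq:A4}
\end{align}
Note that $y_0$ and $Y_0$ may be negative.

\begin{proposition}\label{prop}
For every GRS code and every admissible profile, $\gamma_m\ge x_m/S$.
\end{proposition}

The admissible profiles with $S=1$ form a rational polyhedron, so it suffices to treat rational profiles. We scale such a profile so that all counts below are integers and all required divisibilities hold.

\subsection{PIR scheme construction}

We work over a large extension field $\F$ and define $\alpha$ by
\begin{equation}\label{eq:alpha}
k\alpha=\tau(n-s)S .
\end{equation}
After rescaling the responses, each stripe is a polynomial of degree less than $k$ in a variable $a$, and node $j$ stores its value at $a_j$. We first build deterministic queries. They are randomized in Section~\ref{sec:proof}.

\noindent{\em Formal queries:} For each file $t$, take a space $V_t$ of large dimension, independent of $f$. Let $\pi_t:V_t\to\F^\alpha$ be a linear map, to be chosen later. Through these maps, a vector $v\in V=\bigoplus_tV_t$ names a linear combination of stripes. This is a polynomial $[v]$, and node $j$ answers the query $v$ with $[v](a_j)$.

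For $v(a)=\sum_ia^iv_i$ with $v_i\in V$, put $[v(a)]=\sum_ia^i[v_i]$. The response of node $j$ to $v(a_j)$ is the value of this polynomial at $a_j$. \emph{Fresh} vectors and subspaces of $V_t$ are independent of all others introduced. A \emph{mask} is a polynomial $u(a)$ of degree $b-1$ with fresh coefficients. Its values at any $b$ nodes are independent, and $\deg[u(a)]\le s-1$.

Let $H$ be the space of linear forms in variables $\omega_0,\dots,\omega_{\tau-1}$, and let $H^2$ be the space of quadratic forms. Put $h(a)=\sum_ia^i\omega_i$ and $h_j=h(a_j)$. Any $\tau$ of the $h_j$ form a basis of $H$. For a set $T$ of $b$ nodes,
\begin{equation}\label{eq:pairs}
\text{the products $h_jh_{j'}$, with $j<j'$ in $T$, form a basis of $H^2$.}
\end{equation}
To see this, fix $j_0\in T$. Then $h_{j_0}$ is a combination of the other $h_j$, $j\in T$, with all coefficients nonzero. Hence the $\binom b2$ products span all quadratic monomials in those other forms.

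To \emph{deal} runs of given lengths, each at most $n$, means to cut them consecutively from the sequence $1,\dots,n,1,\dots,n,\dots$. The nodes in a run are distinct. If the total length is a multiple of $n$, all nodes occur equally often.

\noindent{\em Blocks:} There is one block for each $\Sigma\subseteq[m]\setminus\{f\}$. For $|\Sigma|=i$, put $P=P_i$, $Z=Z_i$ and $Y=\max(Y_i,0)$, so that $Y\le P$. Define $N\ge0$ by
\[
(n-s)N=s(P+Z)-(s-1)Y .
\]
If $Y_i\ge0$, then $N=x_{i+1}$ by \eqref{eq:A1}.

Let $\K$ list all $(s-1)$-sets of nodes, each equally often, so that every node lies in $P$ members. Then $|\K|=nP/(s-1)$, and every pair of nodes lies in $\kappa P=y_{i+1}$ members. Choose vectors $o_K\in\F^Y$, $K\in\K$, any $Y$ of which form a basis.

Node $j$ has a space $R_j$ with a basis of three kinds of rows: $P$ \emph{group rows} $r_K$, one for each $K\ni j$; $Z$ \emph{plain rows}; and $N$ \emph{pilot rows}. Let $O_j:R_j\to\F^Y$ send $r_K$ to $o_K$ and the other rows to zero. This map is onto, and its kernel has dimension $C=P+Z+N-Y\ge N$.

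\noindent{\em Chains:} We have $nN=sC+Y$, so $Y\le(n-s)C$. Write $Y=l_1+\dots+l_C$ with $0\le l_c\le n-s$, and deal runs $A_c$ of lengths $s+l_c$. Every node lies in $N$ of them. Name the unit vectors of $\F^Y$ as $e_{c,p}$, $1\le p\le l_c$, and put $e_{c,0}=0$. Choose a basis $\xi^j_{c,p}$, $1\le c\le C$, $0\le p\le l_c$, of $R_j$ such that
\[
O_j(\xi^j_{c,p})=e_{c,p},
\]
and such that the $N$ vectors $\xi^j_{c,0}$ with $j\in A_c$ are the pilot rows.

\noindent{\em Queries of a block:} We define a linear map $q_j:R_j\otimes H\to V$ one file at a time. Below, $\omega$ ranges over the $\tau$ variables. Fresh subspaces and masks are shared by all nodes.
\begin{enumerate}
\item For $t\in\Sigma$, take a fresh copy of $\F^Y\otimes H^2$ in $V_t$, and send $r\otimes\omega$ to $O_j(r)\otimes h_j\omega$.
\item For $t\notin\Sigma\cup\{f\}$, take masks $u^t_{c,p,\omega}$ in $V_t$, and send
\[
\xi^j_{c,p}\otimes\omega\ \longmapsto\ \sum_{p'=p}^{l_c}a_j^{p'-p}\,u^t_{c,p',\omega}(a_j).
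\]
\item For $t=f$, take a fresh copy of $\F^{\K}\otimes H^2$ in $V_f$, and send $r_K\otimes\omega$ to $e_K\otimes h_j\omega$, where $e_K$ is a unit vector. For a plain row $r$, send $r\otimes\omega$ to a fresh vector used by this node only. For a pilot row $r$, send it to zero.
\end{enumerate}
In the block $\Sigma=[m]\setminus\{f\}$, the pilot rows give zero queries. We delete them, and this is the source of the saving.

\noindent{\em Recovery rounds:} These occur only if $Y_0<0$. By \eqref{eq:A4} and Pascal's rule, $\sum_\Sigma Y_{|\Sigma|}\ge0$. We can therefore \emph{mark} $|Y_0|$ of the coordinates $(c,p)$, $p\ge1$, of the blocks with $\Sigma\ne\emptyset$. Put $N'=(s-1)|Y_0|/(n-s)$.

Deal the same sequence twice: into $N'$ runs of length $n-s$, one per round, and into $|Y_0|$ runs of length $s-1$, one per marked coordinate. In each round and for each $\omega$, node $j$ receives $\sum_{t\ne f}u^t(a_j)$, with new masks $u^t$ in $V_t$. If $j$ occurs in the run of this round, that occurrence also belongs to a marked coordinate $(c,p)$ of some block. We then add to its query that block's vector $q_j(\xi^j_{c,p}\otimes\omega)$, with the $V_f$ component removed.

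By \eqref{eq:A1}, $N'$ and the number $N$ of the block $\emptyset$ add up to $x_1$. So in all cases, the total row space of each node has dimension
\begin{equation}\label{eq:rows}
\tau\sum_{i=0}^{m-1}\binom{m-1}{i}(x_i+Y_i+x_{i+1})-\tau x_m=\tau(S-x_m).
\end{equation}

\begin{example}\label{ex:profile}
For $(n,k,b,m)=(6,2,2,3)$, the profile $x=(70,50,55,65)$, $y=(-62,2,13,17)$ is admissible, with $S=450$. The blocks with $|\Sigma|=0,1,2$ have $(P,Y,N)=(10,0,10)$, $(65,15,55)$ and $(85,30,65)$. There are no plain rows, and there are $40$ recovery rounds. Each node returns $385$ symbols, and a file has $1350$ symbols. The ratio is $6\cdot385/1350=77/45$.
\end{example}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:proof}

\noindent{\em Decodability:} For a vector $d\in\F^{\K}$ of some block, the \emph{packet} of $d$ consists of the $\tau$ polynomials $[d\otimes h(a)\omega]$ in file $f$. Each has degree at most $(b-2)+(k-1)=s-2$. A \emph{plain value} is the contribution of file $f$ to the response to $r\otimes\omega$, for a plain row $r$.

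\begin{claim}\label{cl:cancel}
For all maps $\pi_t$, the responses determine all plain values and the packets of
\[
D=\sum_\Sigma\Bigl(\frac{nP_{|\Sigma|}}{s-1}-Y_{|\Sigma|}\Bigr)
\]
fixed, linearly independent vectors $d$.
\end{claim}

\begin{proof}
Fix a block and a variable $\omega$. Put
\[
\phi_{c,p}=\sum_{t\notin\Sigma\cup\{f\}}[u^t_{c,p,\omega}(a)],\qquad
F_{c,p}=\sum_{p'=p}^{l_c}a^{p'-p}\phi_{c,p'} .
\]
The unwanted files contribute $(F_{c,p}+G_{c,p})(a_j)$ to the response to $\xi^j_{c,p}\otimes\omega$. Here $G_{c,p}$ comes from the files in $\Sigma$. It has degree at most $s-2$, and $G_{c,0}=0$.

The polynomial $F_{c,0}$ has degree less than $s+l_c$, and the pilot rows give its values on $A_c$. So it is known. (If the pilots were deleted, it is zero.) For $p\ge1$, the difference $F_{c,0}-a^pF_{c,p}$ has degree at most $s+p-2$. Hence the coefficients of $F_{c,p}$ in degrees at least $s-1$ are known. Thus $F_{c,p}+G_{c,p}$ is a known polynomial plus a polynomial $\rho_{c,p}$ of degree at most $s-2$.

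Let $\rho=(\rho_{c,p})_{p\ge1}$. By linearity, the unknown interference on $r\otimes\omega$ is $O_j(r)\cdot\rho(a_j)$. It vanishes on plain rows, which gives the plain values. The $s-1$ nodes of a group $K$ give $s-1$ values of
\[
[e_K\otimes h(a)\omega]+o_K\cdot\rho ,
\]
and so they determine this polynomial.

In a recovery round, the $s$ nodes outside the run determine the contribution of the new masks. After removing it, the user has $s-1$ values of every marked $\rho_{c,p}$, and so knows that polynomial.

The packet of $d$ is therefore known whenever $\sum_Kd_Ko_K$ is supported on marked coordinates. Such $d$ form a space whose dimension is $|\K|$ minus the number of unmarked coordinates. These dimensions add up to $D$ over all blocks.
\end{proof}

The number of packet coefficients and plain values is
\[
\tau\sum_i\binom{m-1}{i}\bigl(n(x_i+Y_i)-(s-1)Y_i\bigr)
=\tau(n-s)\sum_i\binom{m-1}{i}(x_i+Y_i+x_{i+1})=k\alpha,
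\]
by \eqref{eq:A1} and \eqref{eq:alpha}. They form a square linear system for $X^f$, whose matrix depends linearly on $\pi_f$. Call $\pi_f$ \emph{good} if this matrix is invertible.

\begin{claim}\label{cl:good}
If $\F$ is large enough, at most a fraction $k\alpha/|\F|$ of the maps $\pi_f$ are not good.
\end{claim}

\begin{proof}
By the Schwartz--Zippel lemma, it suffices to find one good map. All nodes have equally many plain values. Deal these into runs of length $k$, and map the fresh vectors of each run to one new stripe. That stripe is then known at $k$ points.

Split the packets into sets of $k$, and consider one set $d_1,\dots,d_k$. For each $\nu\in[k]$, take distinct points $z_{\nu,1},\dots,z_{\nu,\tau}\in\F$, with Lagrange polynomials $\ell_{\nu,i}$. The forms $h(z_{\nu,i})$ are a basis of $H$, and $h(a)=\sum_i\ell_{\nu,i}(a)h(z_{\nu,i})$. Put
\[
B^\nu_{ii'}=[d_\nu\otimes h(z_{\nu,i})h(z_{\nu,i'})].
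\]
The vectors in brackets with $i\le i'$ are independent, so we may prescribe their images. Let each $B^\nu_{ii}$ be a new stripe. For $i<i'$, take two new stripes $W_{ii'},W'_{ii'}$ and let $B^\nu_{ii'}=W_{ii'}+a_\nu W'_{ii'}$ for all $\nu$.

The packet of $d_\nu$ gives $\sum_{i'}\ell_{\nu,i'}B^\nu_{ii'}$ for every $i$. Evaluating these sums gives $B^\nu_{ii'}$ at both $z_{\nu,i}$ and $z_{\nu,i'}$. For fixed $i<i'$, we obtain $2k$ equations for the $2k$ coefficients of $W_{ii'}$ and $W'_{ii'}$.

Their determinant is a nonzero polynomial in the points. Indeed, take $z_{\nu,i}=a_\nu$ and $z_{\nu,i'}=a_{\nu+1}$, with indices modulo $k$. Then two independent combinations of the two stripes are known at each of $a_1,\dots,a_k$. Over a large field, we can therefore choose distinct points that make all these determinants nonzero. The off-diagonal $B^\nu_{ii'}$ are then known, and division by $\ell_{\nu,i}$ gives $B^\nu_{ii}$.

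Each set of $k$ packets thus determines $k\tau+\tau(\tau-1)=\tau(s-1)$ stripes. We have decoded one stripe for every $k$ equations, hence all $\alpha$ stripes.
\end{proof}

\noindent{\em Privacy:} Fix a set $T$ of $b$ nodes. The formal queries define a map from the direct sum of their total row spaces to $V_t$. Let $\N_t$ be its kernel. We will choose bases of the row spaces made of \emph{singles}, which are individual vectors, and \emph{twins}, which are pairs of vectors at two different nodes. Each single or twin has a label contained in $[m]$.

\begin{claim}\label{cl:view}
The bases can be chosen so that each pair of nodes in $T$ contributes:
\begin{itemize}
\item $y_{|\Lambda|}$ twins with label $\Lambda$, for every nonempty $\Lambda\subseteq[m]$;
\item $x_{|\Lambda|}$ singles with label $\Lambda$ at each of the two nodes, for every nonempty $\Lambda\subsetneq[m]$;
\item $x_0+y_0$ singles with label $\emptyset$ at each of the two nodes.
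\end{itemize}
Moreover, $\N_t$ is spanned by the singles and the differences of twins whose labels contain $t$.
\end{claim}

\begin{proof}
For $t\ne f$, the mask values in the recovery rounds are independent on $T$ and occur nowhere else. So no element of $\N_t$ involves a recovery row. These rows vanish on file $f$, and so they are singles with label $\{f\}$. Each node assigns $N'$ of them to each of its $\tau$ pairs.

Different blocks use independent subspaces, so we may treat one block $\Sigma$, with $|\Sigma|=i$. For $t\notin\Sigma\cup\{f\}$, the queries on $T$ are a unitriangular transform of independent mask values. So the block contributes nothing to $\N_t$.

For the other files, write $R_j\otimes H=\bigoplus_{j'\in T\setminus\{j\}}R_j\otimes h_{j'}$. By \eqref{eq:pairs}, the kernel splits over the pairs $\{j,j'\}$. Consider the element $r\otimes h_{j'}-r'\otimes h_j$, with $r\in R_j$ and $r'\in R_{j'}$. For $t\in\Sigma$, it lies in $\N_t$ exactly when $O_j(r)=O_{j'}(r')$. It lies in $\N_f$ exactly when, modulo pilot rows, $r$ and $r'$ are the same combination of the rows $r_K$ with $K\supseteq\{j,j'\}$.

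Take these $y_{i+1}$ group rows as twins, and the pilot rows as singles, all with label $\Sigma\cup\{f\}$. Counting recovery rows, this gives $x_{i+1}$ singles per node, except that those with label $[m]$ were deleted. If $\Sigma=\emptyset$, the remaining $P+Z-y_1=x_0+y_0$ rows are singles with label $\emptyset$.

If $\Sigma\ne\emptyset$, then $y_{i+1}\le Y$, so the vectors $o_K$ with $K\supseteq\{j,j'\}$ are independent. Complete them to a basis of $\F^Y$, and lift the $y_i$ new vectors to $R_j$ and $R_{j'}$. These lifts are twins with label $\Sigma$. Finally, complete the pilot rows to bases of $\ker O_j$ and $\ker O_{j'}$. This adds $C-N=x_i$ singles with label $\Sigma$ at each node. The descriptions of the kernels above give the last assertion.
\end{proof}

The description in Claim~\ref{cl:view} does not involve $f$. Let $q_{j,t}$ and $q'_{j,t}$ be the $V_t$ components of the formal query maps for two requested files. Matching the bases gives isomorphisms $\psi_j$, $j\in T$, of the row spaces that match the kernels for every $t$. Hence there are automorphisms $\chi_t$ of $V_t$ with
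\begin{equation}\label{eq:iso}
q'_{j,t}\psi_j=\chi_tq_{j,t}\qquad(j\in T,\ t\in[m]).
\end{equation}

We now randomize. Give all $V_t$ the same dimension, and let $M$ be the number of linear maps $V_t\to\F^\alpha$. Let each file consist of $M$ segments of $\alpha$ stripes. Independently for each file $t$, assign the $M$ maps $\pi_t$ to the segments by a uniformly random bijection. Independently for each segment and node, choose a uniformly random ordered basis of the total row space, and send the corresponding queries.

Composition with $\chi_t$ permutes the maps $\pi_t$, and $\psi_j$ matches ordered bases with ordered bases. By \eqref{eq:iso}, the queries to $T$ have the same distribution for every $f$.

By Claim~\ref{cl:good}, at most $Mk\alpha/|\F|$ segments receive a map $\pi_f$ that is not good. The user knows them before sending any query. It retrieves exactly $Mk\alpha/|\F|$ segments, including these, by the star product scheme \cite{FGHK}.

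In a round of that scheme, node $j$ receives the value at $a_j$ of a new uniformly random vector polynomial of degree less than $b$, covering all the data. Unit vectors are added at $n-s$ nodes. The other $s$ responses determine the interference, so the round yields $n-s$ chosen coded symbols. By dealing, $k\alpha/(n-s)$ rounds recover a segment. On $T$, these extra queries are uniform and independent of all the earlier choices. The combined scheme is therefore perfectly private and always decodes.

\noindent{\em cPoP:} By \eqref{eq:alpha} and \eqref{eq:rows}, the cPoP is
\[
\frac{n}{n-s}\Bigl(1-\frac{x_m}{S}+\frac{k\alpha}{|\F|}\Bigr).
\]
The segment length $\alpha$ does not depend on $\F$. Letting $|\F|\to\infty$ proves Proposition~\ref{prop}.\hfill$\square$

\subsection{Proof of Theorems~\ref{th:scheme} and \ref{th:exact}(a)}

We apply Proposition~\ref{prop} to three profiles.

\noindent{\em The bound $\lambda^m/\sigma$:} Let $x_i^+=\lambda^i(1-\lambda)^{m-i}$ and $y_i^+=(\sigma-1)x_i^+$. Condition \eqref{eq:A1} reduces to $n\lambda=s-1+\sigma$. By \eqref{eq:id},
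\[
(n-1)\lambda(\sigma-1)=(s-1+\sigma-\lambda)(\sigma-1)=(s-2)(\sigma-\lambda),
\]
which says that $P_i=x_i+Y_i$. All entries are positive, so the profile is admissible. It has $S=\sigma$ and $x_m=\lambda^m$.

\noindent{\em The bound $\Gamma_m$:} Let $x_i^-=\lambda_-^i(1-\lambda_-)^{m-i}$ and $y_i^-=-(\sigma+1)x_i^-$. The same computation gives \eqref{eq:A1} and $P_i=x_i+Y_i$. These linear equations then also hold for the combination
\[
x_i=\frac{(\sigma+1)x_i^++(\sigma-1)x_i^-}{2\sigma},\qquad
y_i=\frac{\sigma^2-1}{2\sigma}\,(x_i^+-x_i^-).
\]
Here $x_i>0$, $\sum_i\binom miy_i=0$, $S=1$ and $x_m=\Gamma_m$. It remains to check that $y_i\ge0$ for $i\ge1$. The ratio $x_i^+/x_i^-$ increases with $i$, so we only need $x_1^+\ge x_1^-$. Taking logarithms, this reads
\[
\operatorname{artanh}\frac{\sigma}{s-1}\ \ge\ (m-1)\operatorname{artanh}\frac{\sigma}{n-s+1}.
\]
It holds when $n-s+1\ge(m-1)(s-1)$, since $\operatorname{artanh}$ is increasing and convex on $[0,1)$ and vanishes at $0$. This proves Theorem~\ref{th:exact}(a).

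\noindent{\em The strict inequality:} Start from $x_i=(s/(n-s))^i$ and $y_i=0$, for which $x_m/S=(s/n)^m$. Set $y_m=\varepsilon$ and $y_0=-\varepsilon$, add $\varepsilon/s$ to $x_0$, and add $\varepsilon/(n-s)$ to $x_m$. Since $m\ge2$, the result is admissible for small $\varepsilon>0$. The increments of $x_m$ and $S$ are in the ratio $s/n>(s/n)^m$, so $x_m/S$ strictly increases. This completes the proof of Theorem~\ref{th:scheme}.\hfill$\square$

\section{Lower Bounds on the cPoP of Linear Schemes}\label{sec:bound}

\subsection{A recursion on the number of files}

Fix a linear MDS code over $\F=GF(q)$ and a linear scheme. Let $E_t\subseteq\F^{m\alpha}$ be the coordinate subspace of file $t$, and identify $Q_j$ with its row space. Node $j$ reveals the linear forms $Q_j\otimes g_j$ in the data. Decodability therefore gives
\begin{equation}\label{eq:dec}
E_f\otimes\F^k\subseteq\sum_jQ_j\otimes g_j .
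\end{equation}

Renumber the nodes by a uniformly random permutation, independent of the queries. For $0\le w\le m$, let $U_j(w)$ be the projection of $Q_j$ onto the first $w$ files, and put $L_l(w)=U_1(w)+\dots+U_l(w)$. For $0\le l<b$ and $l\le r\le n$, define
\[
I_{l,r}(w)=\E\dim\sum_{l<j\le r}\frac{U_j(w)+L_l(w)}{L_l(w)}\otimes g_j,\qquad
\Delta_l=I_{l,l+1},\qquad \bar\Delta_l=\frac{I_{l,b}}{b-l}.
\]
The numbers $\Delta_l(w)$ and $\bar\Delta_l(w)$ involve at most $b$ nodes, so they do not depend on $f$. Also $\E\dim L_l=\sum_{i<l}\Delta_i$. By submodularity of dimension and symmetry of the numbering, $I_{l,r}$ is concave in $r$. Hence
\begin{equation}\label{eq:concave}
I_{l,n}(w)\le(n-l)\bar\Delta_l(w),\qquad
\bar\Delta_l(w)\le\Delta_l(w)\le\Delta_0(m).
\end{equation}

\begin{claim}\label{cl:rec}
For $0\le l<b$ and $0\le w<m$,
\begin{multline*}
(n-l)\bar\Delta_l(w+1)+k\sum_{i<l}\Delta_i(w+1)\\
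\ge k\alpha+k\sum_{i<l}\Delta_i(w)+(b-l)\bar\Delta_l(w)+\sum_{c=1}^{k-1}\Delta_{\max(l,b-c)}(w).
\end{multline*}
\end{claim}

\begin{proof}
We may take $f=w+1$. Dropping file $f$ gives a surjection
\[
(E_1\oplus\dots\oplus E_{w+1})/L_l(w+1)\ \longrightarrow\ (E_1\oplus\dots\oplus E_w)/L_l(w).
\]
Its kernel $J$ is the image of $E_f$ and has dimension $\alpha-\dim L_l(w+1)+\dim L_l(w)$. By \eqref{eq:dec}, the space defining $I_{l,n}(w+1)$ contains $J\otimes\F^k$. It also maps onto the space defining $I_{l,n}(w)$. Thus
\begin{equation}\label{eq:step}
I_{l,n}(w+1)=I_{l,n}(w)+k\alpha-k\sum_{i<l}\bigl(\Delta_i(w+1)-\Delta_i(w)\bigr).
\end{equation}

Next we bound $I_{l,n}(w)$ from below, omitting the argument $w$. For $1\le c\le k-1$, let $r=b+k-c\le n$ and $p=\max(l,b-c)$. There are at most $k-1$ indices strictly between $p$ and $r$. By the MDS property, some linear form $\varphi$ vanishes on their columns but not on $g_r$.

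The map $x\otimes g\mapsto\varphi(g)x\bmod L_p$ kills the terms with $l<j<r$ in the definition of $I_{l,r}$. It sends the term $j=r$ onto $(U_r+L_p)/L_p$. Therefore $I_{l,r}-I_{l,r-1}\ge\Delta_p$. Summing over $c$ gives
\[
I_{l,n}\ge(b-l)\bar\Delta_l+\sum_{c=1}^{k-1}\Delta_{\max(l,b-c)} .
\]
Together with \eqref{eq:step} and \eqref{eq:concave}, this proves the claim.
\end{proof}

Normalize by putting
\[
\mu_l=1-\frac{n-s}{k\alpha}\Delta_l,\qquad \eta_l=1-\frac{n-s}{k\alpha}\bar\Delta_l,\qquad
\Phi_l=(n-l)\eta_l+k\sum_{i<l}\mu_i .
\]
Since $n-l=(n-s)+(b-l)+(k-1)$, the constants in Claim~\ref{cl:rec} cancel, leaving
\begin{equation}\label{eq:rec}
\Phi_l(w+1)\le k\sum_{i<l}\mu_i(w)+(b-l)\eta_l(w)+\sum_{c=1}^{k-1}\mu_{\max(l,b-c)}(w).
\end{equation}
We have $\mu_l(0)=\eta_l(0)=1$ and $\eta_l(w)\ge\mu_l(w)\ge\mu_0(m)$. The expected download is at least $n\Delta_0(m)$, so
\[
\cPoP\ge\frac{n}{n-s}\bigl(1-\mu_0(m)\bigr).
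\]
It remains to bound $\mu_0(m)$ from above.

\subsection{Proof of Theorem~\ref{th:bound}}

We may assume $\mu_0(m)>0$, so that all $\eta_l(w)$ are positive. For $0<\theta<1$, define a $b\times b$ matrix $A_\theta$ by
\[
(A_\theta v)_l=k(1-\theta)\sum_{i<l}v_i+\bigl(b-l-\theta(n-l)\bigr)v_l+\sum_{c=1}^{k-1}v_{\max(l,b-c)} .
\]
From \eqref{eq:rec} and $\mu\le\eta$, we get $\Phi(w+1)-\theta\Phi(w)\le A_\theta\eta(w)$ entrywise.

Suppose that $A_\theta v\le0$ for some vector $v$ with positive entries. The off-diagonal entries of $A_\theta$ are nonnegative. By the Perron--Frobenius theorem, $A_\theta$ has a nonzero left eigenvector $z\ge0$ with a real eigenvalue. That eigenvalue is at most zero, because $z^TA_\theta v\le0$. It follows that $z^T\Phi(w+1)\le\theta z^T\Phi(w)$ for every $w$. Since $\Phi(m)\ge\mu_0(m)\Phi(0)$ and $\Phi(0)>0$, we conclude that $\mu_0(m)\le\theta^m$. We now exhibit $v$ in each case.

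\noindent{\em General $k$ and $b$:} Take $v_l=1$ and $\theta=kb/(kb+n-s)$. Then
\[
(A_\theta v)_l=(1-\theta)\bigl(s+(k-1)l\bigr)-\theta(n-s)\le(1-\theta)kb-\theta(n-s)=0 .
\]

\noindent{\em The case $b=2$:} Take $\theta=\lambda$ and $v=(1,\sigma)$. Here $s-1=k$. The two entries of $A_\lambda v$ are $k+\sigma-n\lambda$ and $k(1-\lambda)+\lambda\sigma-\sigma^2$. They vanish by the definition of $\lambda$ and by \eqref{eq:id}.

\noindent{\em The case $k=2$:} Take $\theta=\lambda$ and $v_l=1+\beta l$, where $\beta=(\sigma-1)/(b-1)$. Here $s-1=b$, and
\begin{align*}
(A_\lambda v)_l&=(1-\lambda)\bigl(2l+\beta l(l-1)\bigr)-\bigl(\sigma+(1-\lambda)l\bigr)(1+\beta l)+\sigma\\
&=\frac{l}{b-1}\bigl(b(1-\lambda)+\lambda\sigma-\sigma^2\bigr)=0
\end{align*}
by \eqref{eq:id}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:exact}(b)}

Let $b=2$. Then $\eta_1=\mu_1$ by definition, and $\eta_0=\mu_0$ because $g_1$ and $g_2$ are independent. With $\nu=\mu_0+\mu_1$, the two inequalities \eqref{eq:rec} become
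\begin{align*}
n\mu_0(w+1)&\le(k-1)\mu_0(w)+\nu(w),\\
(n-1)\nu(w+1)&\le(n-k-1)\mu_0(w+1)+k\nu(w).
\end{align*}
All coefficients are nonnegative. By induction, $(\mu_0,\nu)$ is at most the solution of the corresponding equations that starts at $(1,2)$.

By \eqref{eq:id}, both $\lambda^w(1,1+\sigma)$ and $\lambda_-^w(1,1-\sigma)$ solve these equations. Their combination with weights $(\sigma+1)/(2\sigma)$ and $(\sigma-1)/(2\sigma)$ starts at $(1,2)$. Hence $\mu_0(m)\le\Gamma_m$.\hfill$\square$

\section{Comparison to Earlier Schemes}

Table~\ref{tab} lists the cPoP for GRS codes with $b=2$ in cases covered by Theorem~\ref{th:exact}. For $m=2$, our formula reduces to $(n^2+kn-2k)/(n^2-n)$, the cost achieved in \cite{SJ3,STXZ}.

\begin{table}[h]
\centering
\caption{The cPoP against two colluding nodes}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(n,k,m)$ & \cite{TGE} & Star product \cite{FGHK} & Formula \eqref{eq:conj} & $\cPoP^*_m$\\\hline
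$(4,2,2)$ & $4$ & $4$ & $7/4$ & $5/3$ (known, \cite{SJ3})\\
$(6,2,3)$ & $3$ & $2$ & $7/4$ & $77/45\approx1.711$\\
$(9,3,3)$ & $4$ & $9/5$ & $133/81\approx1.642$ & $29/18\approx1.611$\\\hline
\end{tabular}
\end{table}

For a $(9,3)$ GRS code with $b=2$, we have $\sigma=3/2$ and $\lambda=1/2$. Theorems~\ref{th:scheme} and \ref{th:bound} give
\[
\tfrac23\,2^{-m}\le\gamma_m\le2^{-m}\qquad\text{for all }m\ge2,
\]
whereas \eqref{eq:conj} has saving $(4/9)^m$. Both savings tend to zero, so the improvement lies in the rate at which the cost approaches $n/(n-s)$.

\section{Conclusion}

For GRS codes with $k,b\ge2$ and $k+b\le n$, linear schemes save exponentially more over the star product cost than \eqref{eq:conj} predicts. When $b=2$ or $k=2$, the optimal linear saving is $\Theta(\lambda^m)$. When $b=2$ and $n\ge mk$, it equals $\Gamma_m$.

We have not determined the optimal base for $k,b\ge3$, or the exact saving for $b=2$ and general $m>n/k$. Our lower bounds on the cPoP apply only to schemes that are linear over the field of the code. The construction needs very long files, and we made no attempt to shorten them.

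\end{document}
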